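# Optimal Context Compression for In-Context Reinforcement Learning: Memory Scales with Policy Shift, Not Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** An in-context reinforcement learning agent stores its experience in its context, so its memory grows with every transition. Zhao et al. (2026) compress this context for temporal-difference (TD) evaluation of one reward under the policy that collected the data. Their encoder needs peak memory quadratic in the number of states, and they leave control open. We determine how much context is needed to evaluate other policies and to compute optimal values. The governing quantity is the *policy shift* $B$: the Kullback–Leibler (KL) divergence from the behavior policy, summed over a rollout. With $n$ states, $A$ actions, horizon $L$ and $1\le B\le L$, the optimal memory for accuracy $\epsilon$ is
$$\widetilde\Theta\big(nA\min\{n,\;B/\epsilon^2\}\big)$$
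bits. The horizon enters only through logarithms. The upper bound is attained by a one-pass rule that evicts and reweights raw transitions without knowing the reward or the target policy. In particular, peak memory $\widetilde O(n/\epsilon^2)$ suffices for all TD iterates at all states. A larger context, still logarithmic in the horizon, also yields a near-optimal KL-regularized policy. Finally, the factor $\min\{n,B\}$ remains necessary for control when the reward is known in advance and the history can be reread polylogarithmically many times.

## 1 Introduction

In in-context reinforcement learning (ICRL), a sequence model with frozen weights adapts to a task by reading its interaction history (Laskin et al., 2023). Theory explains this ability by constructing Transformers whose forward pass runs an RL algorithm on that history (Lin et al., 2024; Wang et al., 2025). These constructions keep at least one token per transition.

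Zhao et al. (2026) asked how much of this context is necessary. They showed that the first $L$ TD iterates can be reproduced exactly from a number of tokens equal to a Krylov dimension. Their context serves one reward and one policy, and building it requires the full $n\times n$ table of transition counts. An agent that wants to improve must also assess policies that it has not followed. It can keep the whole table, or it can subsample the transitions at a cost proportional to the horizon. This leaves two questions.

**(Q1)** *Context for control.* How much memory is needed, during encoding and afterwards, to evaluate and optimize over policies other than the one that generated the context?

**(Q2)** *Rereading.* Can this cost be avoided if the task is known in advance and the history can be read again?

Our contributions are as follows.

**1. An optimal memory law.** We give an online eviction rule that holds $\widetilde O(nAB/\epsilon^2)$ weighted transitions. For any reward, they give the value of any policy with shift at most $B$, and the optimal value under that budget. The guarantee holds at every state–action pair, including rarely visited ones. Together with storing the count table, this is optimal in $n$, $A$, $B$ and $\epsilon$ up to logarithms (Theorem 4.3).

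**2. Acting from the compressed context.** With $\widetilde O(nAB^3/\epsilon^2)$ transitions, the softmax policy computed from the compressed context is $\epsilon$-optimal for the KL-regularized objective in the uncompressed model (Theorem 4.5).

**3. A lower bound that survives rereading.** Computing one optimal value for a known reward in $p$ passes needs $nA\min\{n,B\}/(p\log nA)^{O(1)}$ bits of peak memory (Theorem 4.6). Unconstrained long-horizon control therefore needs almost as much memory as the count table.

| Method | What is preserved | Error | Size |
|---|---|---|---|
| Zhao et al. (2026) | TD iterates for one reward | none | $\Theta(n^2)$ at peak |
| Independent subsampling | values and optimal values | every state | $\widetilde O(nA\cdot\text{horizon}/\epsilon^2)$ |
| Ahmadinejad et al. (2023) | walks of the behavior policy | mean square over states | $\widetilde O(n/\epsilon^2)$ |
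| **This paper** | values and optimal values within shift $B$ | every state | $\widetilde O(nAB/\epsilon^2)$ at peak |

## 2 Related Work

**Compression in ICRL.** Zhao et al. (2026) is our starting point, and we adopt its distinction between retained and peak memory. Streaming attention methods also halve and reweight a token cache (Kochetkova et al., 2025). They approximate an attention output, whereas we must control an error that accumulates over $L$ Bellman steps.

**Sampling and model-free learning.** For discounted problems with effective horizon $H$, $\widetilde O(H/\epsilon^2)$ independent samples per state–action pair give normalized accuracy $\epsilon$. This rate is optimal for sampling (Azar et al., 2013; Li et al., 2024). Chen, Lu and Zhang (2026) attain it with $\widetilde O(nA)$ memory, for a known reward and with a simulator that can be called at will. Our encoder sees a fixed history once, before the query is known. KL budgets are a standard way to limit policy change (Todorov, 2006; Peters et al., 2010).

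**Graph sparsification.** Eulerian graphs have sparse spectral approximations (Cohen et al., 2017), and Ahmadinejad et al. (2023) preserve all powers of their random walks. This is the closest earlier guarantee. It is stated in the stationary $\ell_2$ norm and concerns the uncontrolled chain. For general directed graphs, simulating an $L$-step walk in one pass takes $\widetilde\Theta(nL)$ space when $L\le n$ (Jin, 2019).

Our eviction rule combines two known devices: short-cycle sampling (Chu et al., 2018) and bundles of spanners (Koutis and Xu, 2016). The new part is the guarantee. It rests on a matrix inequality that holds for all occupancy measures at once (Lemma A.2). We combine this inequality with classical entropy dissipation (see Diaconis and Saloff-Coste, 1996) and the total-variance argument of Azar et al. (2013).

## 3 Preliminaries

**Empirical model.** The raw context is a trajectory $\{(S_t,A_t,R_{t+1},S_{t+1})\}_{t=0}^{N-1}$ on at most $n$ states and $A$ actions. We make no assumption on its distribution.

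For a pair $i=(s,a)$, let $F_{ij}$ count the transitions from $i$ to state $j$, and put $N_i=\sum_jF_{ij}$. Let $N_s$ and $N_s^{\rm in}$ count departures from and arrivals at $s$. Only pairs with $N_i>0$ are available. The empirical kernel and empirical behavior policy are
$$\widehat P_{ij}=F_{ij}/N_i,\qquad \widehat\pi(a\mid s)=N_{(s,a)}/N_s .$$

We assume throughout that the trajectory is **balanced**:
$$N_s^{\rm in}\le(1+1/L)\,N_s\quad\text{for all }s.\tag{1}$$
This holds for every $L$ if the trajectory is closed, meaning $S_N=S_0$. Complete episodes joined through a reset state are an example. Otherwise only the last state can violate (1), and (1) holds as soon as that state has been left $L$ times.

**Tasks and policy shift.** A *task* consists of a depth $\ell\le L$ and nonnegative rewards $r_0,\dots,r_{\ell-1}$ on pairs, with $\sum_t\|r_t\|_\infty\le1$. Policies are Markov and may depend on time. Write
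$$\mathrm{kl}_t(s)=\sum_a\pi_t(a\mid s)\ln\frac{\pi_t(a\mid s)}{\widehat\pi(a\mid s)}.$$
For a rollout of $\pi$ in $\widehat P$ that starts at the pair $i$, define
$$q^\pi(i)=\mathbb E\sum_{t=0}^{\ell-1}r_t(s_t,a_t),\qquad 
\mathrm{KL}^\pi(i)=\mathbb E\sum_{t=1}^{\ell-1}\mathrm{kl}_t(s_t),\qquad 
q^B(i)=\max_{\pi:\ \mathrm{KL}^\pi(i)\le B}q^\pi(i).$$

The shift can be far smaller than the horizon. This happens when a policy changes only a few decisions, or changes every decision slightly. At the other extreme, $\mathrm{kl}_t\le\ln N$, so $B\ge\ell\ln N$ gives unconstrained control.

The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(nANL/(\epsilon\delta))$, where $\delta$ is the failure probability. The letter $C$ denotes absolute constants.

## 4 Context and Memory Complexity of In-Context Control

**Definition 4.1 (Queries of shift $B$).** An *evaluation query* gives a task and a policy whose expected remaining divergence is at most $B$ from every time and state. Its answer is $q^\pi$. A *control query* gives a task, and its answer is $q^B$. Queries may depend on the trajectory but not on the encoder's coins.

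**Definition 4.2 (Retained and peak memory).** An encoder reads the trajectory in order. Its *peak memory* is the largest number of bits that it holds, and its *retained memory* is the size of its final state. It is *$(B,\epsilon)$-accurate* if, for each query and starting pair, a decoder can answer from the final state within $\epsilon$ with probability at least $2/3$.

### 4.1 Construction: Encoder and Executor

**Tokens.** View a transition as an edge between its pair $i$ and its next state $j$. These edges form a bipartite multigraph on $m=n(A+1)$ vertices. Put
$$\kappa=2\lceil\log_2m\rceil,\qquad \Lambda=\lfloor\log_2N\rfloor+1.$$
A cycle is *short* if it has at most $\kappa$ edges. Two parallel edges count as a cycle.

**Encoder.** The context has levels $k=0,\dots,\Lambda-1$, and a token at level $k$ has weight $2^k$. Each level has one buffer and $D$ *shelves*, whose tokens are never removed. Every new transition is inserted at level $0$.

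> **Algorithm 1: Insert token $e$ at level $k$.**
> 1. If $e$ closes no short cycle in some shelf of level $k$, put it in the first such shelf and stop.
> 2. Otherwise put $e$ in the buffer of level $k$.
> 3. If the buffer now has a short cycle, choose one by a fixed rule and remove its edges. Split them into the two classes of alternate edges. Discard one class, chosen by a fair coin, and insert the other at level $k+1$.

Step 3 preserves the total weight at every vertex. The final weighted count matrix $\widetilde F$ therefore has the same row and column sums as $F$.

**Executor.** A query is answered in the compressed model $\widetilde P_{ij}=\widetilde F_{ij}/N_i$. Tildes denote quantities computed in this model.

**Theorem 4.3 (Memory law).** Let $B\ge1$ and $\epsilon,\delta\in(0,1)$.

**(a) Construction.** For a suitable $D=\widetilde O(B/\epsilon^2)$, Algorithm 1 never holds more than $\widetilde O(nAB/\epsilon^2)$ tokens. For each evaluation or control query of shift $B$, with probability at least $1-\delta$, we have respectively
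$$\|\widetilde q^{\,\pi}-q^\pi\|_\infty\le\epsilon\qquad\text{or}\qquad\|\widetilde q^{\,B}-q^B\|_\infty\le\epsilon .$$

**(b) Lower bound.** Let $n\ge C$, $A\ge2$, $L\ge2$, $B\le L$ and $\epsilon\le1/11$. Every $(B,\epsilon)$-accurate encoder retains
$$\Omega\big(nA\min\{n,B/\epsilon^2\}/\log^3(nA)\big)$$
bits on some closed trajectory of length polynomial in $nA$. This holds even with unlimited encoding workspace and shared randomness.

Since $F$ itself takes $\widetilde O(n^2A)$ bits, the optimal retained memory and the optimal peak memory are both $\widetilde\Theta(nA\min\{n,B/\epsilon^2\})$ in the range of (b).

*Proof idea.* Independent subsampling makes a separate error at each pair, and a rollout can collect $L$ of these errors. The errors made by Step 3 sum to zero around a cycle. They affect a rollout only when its density relative to the data varies around that cycle. Such variation dissipates relative entropy. A rollout starts with at most $\ln N$ units of relative entropy, and the policy supplies only $B$ more. The total error is therefore $\widetilde O(\sqrt{B/D})$. Appendices A and B prove (a), and Appendix D.1 proves (b).

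**Corollary 4.4 (TD evaluation).** Ignore actions, and let $\widehat r\in[0,1]^n$ be the empirical mean reward. Consider the TD iterates $\widehat v_\ell=\sum_{t<\ell}(\gamma\widehat P)^t\widehat r$. One pass with $\widetilde O(n/\epsilon^2)$ tokens and $n$ reward sums gives, with probability at least $1-\delta$,
$$\|\widetilde v_\ell-\widehat v_\ell\|_\infty\le\epsilon\sum_{t<\ell}\gamma^t\qquad\text{for all }\ell\le L.$$

The surviving tokens are raw transitions, so an existing executor can read them. Write a token $(s,s')$ of weight $w$ as $(e_s,we_{s'},w\widehat r_s,w)$. The first-stage attention heads of Zhao et al. (2026) then produce $(\widetilde P,\widehat r)$ without any change of parameters.

### 4.2 Acting from the Compressed Context

A policy optimized on $\widetilde F$ depends on the encoder's coins, so Theorem 4.3 does not evaluate it. We give a separate guarantee. Define
$$\widetilde Q_t=r_t+\widetilde P\widetilde V_{t+1},\qquad 
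\widetilde V_t(s)=\frac1B\ln\sum_a\widehat\pi(a\mid s)e^{B\widetilde Q_t(s,a)},\qquad \widetilde V_\ell=0,$$
and let $\widetilde\pi_t(a\mid s)\propto\widehat\pi(a\mid s)e^{B\widetilde Q_t(s,a)}$.

**Theorem 4.5 (Acting).** Let $B\ge1$ and $\epsilon,\delta\in(0,1)$. For a suitable $D=\widetilde O(B^3/\epsilon^2)$ and each task, with probability at least $1-\delta$, every pair $i$ satisfies
$$q^{\widetilde\pi}(i)-\frac{\mathrm{KL}^{\widetilde\pi}(i)}B\ \ge\ \max_\pi\Big\{q^\pi(i)-\frac{\mathrm{KL}^\pi(i)}B\Big\}-\epsilon .$$

Both sides are evaluated in the uncompressed model. The usual conversion from value error to policy loss costs a factor of the horizon. The proof in Appendix C avoids this factor.

### 4.3 Rereading the Context

The lower bound in Theorem 4.3 uses the fact that the query arrives after encoding. For control, the cost persists when the query is fixed.

**Theorem 4.6 (Rereading).** Let $A\ge3$, $B\le L$ and $\min\{n,B\}\ge(2p\log nA)^C$. There are a fixed task and a fixed pair $i$ with the following property. Suppose an algorithm makes $p$ passes over any closed trajectory of polynomial length and estimates $q^B(i)$ within $1/4$ with probability at least $2/3$. Then its peak memory is at least
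$$nA\min\{n,B\}/(2p\log nA)^C\quad\text{bits}.$$

For example, take three actions and $B=L=n$. Peak memory $n^{2-\eta}$ then requires $n^{\Omega(\eta)}$ passes. TD evaluation at the same depth and accuracy needs one pass and $\widetilde O(n)$ memory. The proof is in Appendix D.2.

## 5 Conclusion

The context needed to answer value queries grows linearly with the permitted policy shift, until it reaches the size of the count table. For a fixed shift, the horizon costs only logarithmic factors. On-policy TD evaluation and unconstrained control are the two ends of this law.

We have not obtained the optimal exponent for acting: Theorem 4.5 uses $B^3$ where values need only $B$. Whether pretraining can discover such an eviction rule is also open.

## Appendix A. Analysis of the Encoder

**Lemma A.1 (Size).** Algorithm 1 holds $O(mD\Lambda)$ tokens.

*Proof.* Between insertions, no shelf or buffer contains a short cycle. A graph with more than $2m$ edges has a subgraph of minimum degree at least three. If that subgraph had no short cycle, a ball of radius $\kappa/2$ in it would contain more than $2^{\kappa/2}\ge m$ vertices. So each shelf and buffer has at most $2m$ edges. The total weight is at most $N$, so $\Lambda$ levels suffice. ∎

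Let $F_k$ consist of the tokens that finally remain below level $k$, together with all tokens ever inserted at level $k$, with their weights. Then $F_0=F$, $F_\Lambda=\widetilde F$, and
$$F_{k+1}-F_k=2^k\sum_c\xi_cC_c .\tag{2}$$
Here $c$ ranges over the cycles removed at level $k$, the matrix $C_c$ has alternating signs along $c$, and $\xi_c$ is the coin of $c$. The coins of lower levels determine these cycles and the shelves of level $k$. Given those coins, the $\xi_c$ are independent uniform signs. Distinct cycles and shelves share no token.

For a weighted edge set $G$ and vectors $g,y$ on all $m$ vertices, define
$$\mathcal E_G(g)=\sum_{i,j}G_{ij}(g_i-g_j)^2,\qquad 
\mathcal V_G(g;y)=\sum_{i,j}G_{ij}\,g_i^2(y_i-y_j)^2,$$
$$\Delta(g;y)=\sum_{i,j}(\widetilde F-F)_{ij}\,g_i^2\,y_j .$$
The index $i$ always ranges over pairs and $j$ over states. In our applications $g^2$ is the density of a rollout and $y$ is a value function.

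We use the matrix Rademacher inequality (Tropp, 2012, Theorem 4.1). If symmetric $m\times m$ matrices $X_c$ satisfy $\sum_cX_c^2\preceq\sigma^2I$, then
$$\Pr\Big[\Big\|\sum_c\xi_cX_c\Big\|\ge t\Big]\le2m\,e^{-t^2/(2\sigma^2)}.$$

**Lemma A.2 (One value function, all densities).** Let $\theta,\lambda\in(0,1]$ and
$$D\ge40\kappa^5\Lambda^2\ln(4m\Lambda/\delta')/(\theta\lambda).$$
Fix $y\in[0,1]^m$ and put $\mathcal R_G(g)=\theta\mathcal E_G(g)+\lambda\mathcal V_G(g;y)$. With probability at least $1-\delta'$, for all $g$ and $k$,
$$|\Delta(g;y)|\le\mathcal R_F(g),\qquad \tfrac12\mathcal R_F(g)\le\mathcal R_{F_k}(g)\le2\mathcal R_F(g).$$

*Proof.* Fix a level $k$ and condition on the lower coins. Rescale so that its tokens have weight one, and write $\mathcal R=\mathcal R_{F_k}$.

*Step 1: a shelf of low cost.* Fix a cycle $c$ and a vector $h$. Some shelf $G$ has $\mathcal R_G(h)\le\mathcal R(h)/D$. Every edge of $c$ was rejected by $G$, so its endpoints are joined in $G$ by a path of fewer than $\kappa$ edges. The union $\Gamma$ of these paths is connected, contains the vertices of $c$, and has at most $\kappa^2$ edges.

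Let $\bar h$ be a value of $h$ on $\Gamma$ of least modulus. Write $\operatorname{osc}$ for maximum minus minimum on $\Gamma$. Cauchy–Schwarz gives
$$\operatorname{osc}(h)^2\le\frac{\kappa^2\mathcal R(h)}{\theta D},\qquad 
\bar h^2\operatorname{osc}(y)^2\le\frac{\kappa^2\mathcal R(h)}{\lambda D}.\tag{3}$$

*Step 2: the change in $\mathcal R$.* Put $\sigma^2=5\kappa^5/(\theta\lambda D)$. On $c$ we have $h_i^2\le2\bar h^2+2\operatorname{osc}(h)^2$, and also $\operatorname{osc}(y)\le1$. Hence
$$\mathcal R_c(h)\le\kappa\big[(\theta+2\lambda)\operatorname{osc}(h)^2+2\lambda\bar h^2\operatorname{osc}(y)^2\big]\le\sigma^2\mathcal R(h).$$
By (2), $\mathcal R$ changes by $\sum_c\xi_cS_c$, where $S_c$ is a signed sum of the edge terms of $\mathcal R_c$. Its bilinear form therefore satisfies
$$S_c(g,h)^2\le\mathcal R_c(g)\mathcal R_c(h)\le\sigma^2\mathcal R_c(g)\mathcal R(h).\tag{4}$$

*Step 3: the change in $\Delta$.* The level contributes $\sum_c\xi_cT_c(g,g)$ to $\Delta$, where
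$$T_c(g,h)=\sum_{i\in c}b_ig_ih_i,\qquad b_i=\sum_j(C_c)_{ij}y_j .$$
Each $b_i$ is the difference of $y$ at the two neighbors of $i$ on $c$. Thus
$$\sum_ib_i=0,\qquad |b_i|\le\operatorname{osc}(y),\qquad \sum_i|b_ig_i|\le\sqrt{\kappa\,\mathcal V_c(g;y)}.\tag{5}$$
For any pair $i_0$ on $c$, the first identity gives
$$T_c(g,h)=\sum_ib_ig_i(h_i-\bar h)+\bar h\sum_ib_i(g_i-g_{i_0}).$$
Since $|g_i-g_{i_0}|\le\sqrt{\kappa\mathcal E_c(g)}$, it follows from (3) and (5) that
$$T_c(g,h)^2\le2\Big[\frac{\kappa^3\mathcal V_c(g;y)}{\theta D}+\frac{\kappa^5\mathcal E_c(g)}{\lambda D}\Big]\mathcal R(h)\le\sigma^2\mathcal R_c(g)\mathcal R(h).\tag{6}$$

*Step 4: concentration.* Identify quadratic forms with symmetric matrices. By (4) and (6), both $S_c$ and $T_c$ vanish on the kernel of $\mathcal R$. On its range, let $X_c$ be either family multiplied on both sides by $\mathcal R^{-1/2}$. Maximizing over $h$ in (4) or (6) gives
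$$X_c^2\preceq\sigma^2\mathcal R^{-1/2}\mathcal R_c\mathcal R^{-1/2}.$$
The cycles share no token, so $\sum_cX_c^2\preceq\sigma^2I$.

Apply the matrix inequality with $t=1/(2\Lambda)$ to both families at every level. The total failure probability is at most $4m\Lambda e^{-1/(8\sigma^2\Lambda^2)}\le\delta'$. Otherwise each level changes $\mathcal R$ by a factor in $[1-t,1+t]$, which proves the second claim. Also $|\Delta(g;y)|\le\sum_{k<\Lambda}t\,\mathcal R_{F_k}(g)\le\mathcal R_F(g)$. ∎

The case $y=0$ gives
$$\tfrac12\mathcal E_F\le\mathcal E_{F_k}\le2\mathcal E_F\quad\text{for all }k.\tag{7}$$
For Theorem 4.5 we also need a weaker bound that allows the value function to depend on the coins.

**Lemma A.3 (All value functions).** If (7) holds, then for all $g$ and $f$,
$$|\Delta(g;f)|\le C\kappa\Lambda\sqrt{\mathcal E_F(g)}\,\Big(\sqrt{\mathcal V_{\widetilde F}(g;f)}+\|f\|_\infty\sqrt{\mathcal E_F(g)}\Big).$$

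*Proof.* Use (5) with $f$ in place of $y$, and let $\bar g$ be a value of $g$ on $c$ of least modulus. Then
$$|T_c(g,g)|=\Big|\sum_ib_i(g_i^2-\bar g^2)\Big|\le2\sqrt{\kappa\mathcal E_c(g)}\sum_i|b_ig_i|\le2\kappa\sqrt{\mathcal E_c(g)\mathcal V_c(g;f)}.$$
So level $k$ contributes at most $2\kappa\sqrt{\mathcal E_{F_k}(g)\mathcal V_{F_k}(g;f)}$.

The identity $g_if_i-g_jf_j=g_i(f_i-f_j)+f_j(g_i-g_j)$ gives, for every $G$,
$$\Big|\sqrt{\mathcal V_G(g;f)}-\sqrt{\mathcal E_G(gf)}\Big|\le\|f\|_\infty\sqrt{\mathcal E_G(g)}.\tag{8}$$
Apply (8) to $F_k$, then use $\mathcal E_{F_k}(gf)\le4\mathcal E_{\widetilde F}(gf)$, and then apply (8) to $\widetilde F$. Bounding the remaining energies by (7) and summing over levels proves the claim. ∎

## Appendix B. Proof of Theorem 4.3(a)

Consider a rollout of any policy from any pair, in the model $G\in\{F,\widetilde F\}$. Let $\mu_t$ and $\nu_t$ be the laws of $(s_t,a_t)$ and $s_t$. Define the vertex vectors
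$$g_t(i)=\sqrt{\mu_t(i)/N_i},\qquad g_t(j)=\sqrt{\nu_{t+1}(j)/N_j^{\rm in}},$$
with value zero at isolated vertices.

**Lemma B.1 (Entropy budget).** If the rollout has total divergence $\mathrm{KL}$, then
$$\sum_{t=0}^{\ell-2}\mathcal E_G(g_t)\le J:=\mathrm{KL}+\ln N+1 .$$

*Proof.* Put $x=g_t^2$, $\Phi_t=\sum_i\mu_t(i)\ln x_i$ and $\Psi_t=\sum_j\nu_{t+1}(j)\ln x_j$. The matrix $G$ has row sums $N_i$ and column sums $N_j^{\rm in}$. Therefore
$$\Phi_t-\Psi_t=\sum_{i,j}G_{ij}\Big(x_i\ln\frac{x_i}{x_j}-x_i+x_j\Big)\ge\mathcal E_G(g_t),$$
where we used $\ln(x_i/x_j)\ge2(1-\sqrt{x_j/x_i})$.

The chain rule for relative entropy and (1) give
$$\Phi_{t+1}=\Psi_t+\mathbb E\,\mathrm{kl}_{t+1}(s_{t+1})+\sum_j\nu_{t+1}(j)\ln\frac{N_j^{\rm in}}{N_j}\le\Psi_t+\mathbb E\,\mathrm{kl}_{t+1}(s_{t+1})+\frac1L.$$
Sum over $t$, and use $\Phi_0\le0$ and $\Phi_{\ell-1}\ge-\ln N$. ∎

**Parameters.** Set
$$\alpha=\frac\epsilon3,\qquad\lambda=\frac\epsilon{66},\qquad\theta=\frac\lambda{B+\ln N+1},\qquad\delta'=\frac{\delta\epsilon}{12L}.$$
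Take the smallest integer $D$ allowed by Lemma A.2. Lemma A.1 then gives the claimed number of tokens.

Fix functions $V_1,\dots,V_{\ell-1}\in[0,1]^n$ independently of the coins. Put $V_\ell=0$ and $\bar V_t=\widehat PV_{t+1}$. Let $y_t$ equal $\bar V_t$ on pairs and $V_{t+1}$ on states. Call the sequence *good* if the conclusions of Lemma A.2 hold for $0$, every $y_t$, and every coordinatewise square $y_t^2$. This fails with probability at most $2L\delta'$.

For a policy $\pi$, define
$$d_t(s)=V_t(s)-\sum_a\pi_t(a\mid s)\bar V_t(s,a).$$

**Lemma B.2 (Comparison).** Let the sequence be good. Let $\pi$ be any policy, possibly depending on the coins, such that $d_t\ge-\beta\,\mathrm{kl}_t$ for some $\beta\in[0,2/B]$. Then every compressed rollout of $\pi$, from any pair $i$, satisfies
$$\Big|\widetilde{\mathbb E}\sum_{t=1}^{\ell-1}d_t(s_t)-\bar V_0(i)\Big|\le\alpha\big(1+\widetilde{\mathrm{KL}}/B\big).$$

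*Proof.* Let $Z$ be the difference inside the absolute value. Rearranging the sum gives $Z=\sum_t\Delta(g_t;y_t)$. Put
$$Z_2=\sum_t\Delta(g_t;y_t^2),\qquad W=\sum_t\mathcal V_F(g_t;y_t),\qquad U=\widetilde{\mathbb E}\sum_{t\ge1}\max\{d_t(s_t),0\}.$$
We have $\mathcal V_F(g;y^2)\le4\mathcal V_F(g;y)$. Lemmas A.2 and B.1, together with (7), give
$$|Z|\le2\theta J+\lambda W,\qquad|Z_2|\le2\theta J+4\lambda W.\tag{9}$$

The quantity $W$ is the expected sum of the variances $\widehat PV_{t+1}^2-\bar V_t^2$ along the compressed rollout. Hence
$$W=\widetilde{\mathbb E}\sum_{t\ge1}\big[V_t(s_t)^2-\bar V_t(s_t,a_t)^2\big]-\bar V_0(i)^2-Z_2\le2U+|Z_2|.$$
The inequality uses Jensen's inequality over $a_t$ and the range $[0,1]$. Since $\lambda\le1/8$, (9) yields $W\le4U+4\theta J$, and then $|Z|\le3\theta J+4\lambda U$.

The hypothesis on $d_t$ gives $U\le1+|Z|+\beta\,\widetilde{\mathrm{KL}}$. Therefore
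$$|Z|\le6\theta J+8\lambda(1+\beta\,\widetilde{\mathrm{KL}})\le22\lambda\big(1+\widetilde{\mathrm{KL}}/B\big).\qquad∎$$

**Evaluation queries.** First let $V_t$ be the expected remaining divergence of $\pi$, divided by $B$. Then $d_t=\mathrm{kl}_t/B\ge0$. Lemma B.2 gives
$$\widetilde{\mathrm{KL}}/B\le1+\alpha(1+\widetilde{\mathrm{KL}}/B),$$
so $\widetilde{\mathrm{KL}}\le2B$.

Next let $V_t$ be the expected remaining reward of $\pi$. Then $d_t\ge0$ is its mean reward at step $t$. Lemma B.2 gives $|\widetilde q^{\,\pi}(i)-q^\pi(i)|\le3\alpha=\epsilon$.

**Control queries.** Put $Q^\beta(i)=\max_\pi\{q^\pi(i)-\beta\,\mathrm{KL}^\pi(i)\}$. In terms of occupancy measures, the reward is linear and the divergence is convex. The policy $\widehat\pi$ is strictly feasible, so Lagrange duality gives
$$q^B(i)=\min_{\beta\ge0}\{Q^\beta(i)+\beta B\}.\tag{10}$$
A minimizer is at most $1/B$, because $Q^\beta\ge0$ and $q^B\le1$. The same holds in the compressed model.

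For each $\beta$, consider the sequence
$$V_t(s)=\max_{\pi_t(\cdot\mid s)}\Big\{\sum_a\pi_t(a\mid s)(r_t+\bar V_t)(s,a)-\beta\,\mathrm{kl}_t(s)\Big\}\in[0,1].$$
Every policy has $d_t\ge\sum_a\pi_tr_t-\beta\,\mathrm{kl}_t$, with equality for a maximizing policy $\pi^\beta$. If $\beta\le2/B$ and the sequence is good, Lemma B.2 gives
$$\widetilde q^{\,\pi}-\beta\,\widetilde{\mathrm{KL}}^\pi\le Q^\beta+\alpha\big(1+\widetilde{\mathrm{KL}}^\pi/B\big)\quad\text{for all }\pi,\tag{11}$$
$$\widetilde q^{\,\pi}-\beta\,\widetilde{\mathrm{KL}}^\pi\ge Q^\beta-\alpha\big(1+\widetilde{\mathrm{KL}}^\pi/B\big)\quad\text{for }\pi=\pi^\beta.\tag{12}$$

Use the grid $\beta=k\alpha/B$ for $0\le k\le\lceil1/\alpha\rceil+1$. It lies in $[0,2/B]$ and has at most $6/\epsilon$ points. All its sequences are therefore good with probability at least $1-\delta$. Fix a pair.

For the upper bound, round the minimizer in (10) up to the grid. Applying (11) to an optimal feasible policy of the compressed model gives $\widetilde q^{\,B}\le q^B+3\alpha$.

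For the lower bound, let $\widetilde\beta$ be the minimizer for the compressed model. Choose a grid point $\beta\in[\widetilde\beta+\alpha/B,\ \widetilde\beta+2\alpha/B]$. By (12), $\widetilde Q^{\widetilde\beta}\ge Q^\beta-\alpha$. Hence
$$\widetilde q^{\,B}\ge Q^\beta+\beta B-3\alpha\ge q^B-3\alpha.\qquad∎$$

**Proof of Corollary 4.4.** Take $A=1$, $B=1$ and $r_t=\gamma^t\widehat r/\sum_{j<\ell}\gamma^j$. Apply the result for evaluation queries with failure probability $\delta/L$ at each depth. ∎

## Appendix C. Proof of Theorem 4.5

Use the parameters of Appendix B with an accuracy $\epsilon'$, chosen at the end, in place of $\epsilon$. Let $V_t$ be the optimal regularized sequence for $\beta=1/B$, and put $Q_t=r_t+\bar V_t$. Assume that this sequence is good.

**Values are close.** In the compressed model, $\widetilde\pi$ has divergence at most $B$, since its regularized value is nonnegative. By (12), $\pi^\beta$ has divergence at most $2B$ there. So (11) and (12), applied from each starting time, give $\|\widetilde Q_t-Q_t\|_\infty\le\epsilon'$. The same bound follows for $\widetilde V_t-V_t$.

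Let $u_t\in[-1,1]^m$ equal $(\widetilde Q_t-Q_t)/\epsilon'$ on pairs and $(\widetilde V_{t+1}-V_{t+1})/\epsilon'$ on states.

**The loss.** Run $\widetilde\pi$ in the *uncompressed* model from a fixed pair, and let $g_t$, $\mathrm{KL}$ and $J$ refer to this rollout. By telescoping, its regularized loss is $\mathcal L=\mathbb E\sum_{t\ge1}\mathrm{gap}_t(s_t)$, where
$$\mathrm{gap}_t=V_t-\sum_a\widetilde\pi_tQ_t+\frac{\mathrm{kl}_t}B=\sum_a\widetilde\pi_t(\widetilde Q_t-Q_t)-(\widetilde V_t-V_t)\ge0.$$

We track the potentials $\varphi_t=\mathbb E\,e^{u_t(s_t,a_t)}$ and $\psi_t=\mathbb E\,e^{u_t(s_{t+1})}$. Across an action choice, convexity gives
$$\varphi_{t+1}\ge\psi_t+\mathbb E\,\mathrm{gap}_{t+1}/(e\epsilon').$$
Across a transition, we use
$$e^{u_j}\ge e^{u_i}+e^{u_i}(u_j-u_i)+\frac{(u_j-u_i)^2}{2e},\qquad 
\sum_j\widetilde F_{ij}\big(u_t(j)-u_t(i)\big)=-\frac{((\widetilde F-F)V_{t+1})_i}{\epsilon'}.$$
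These give
$$\psi_t\ge\varphi_t-\frac{\Delta(g_te^{u_t/2};y_t)}{\epsilon'}+\frac{\mathcal V_{\widetilde F}(g_t;u_t)}{2e}-\Delta(g_t;e^{u_t}).$$
Put $X=\sum_t\mathcal V_{\widetilde F}(g_t;u_t)$ and sum over $t$:
$$\frac{\mathcal L}{e\epsilon'}+\frac X{2e}\le e+\frac1{\epsilon'}\sum_t|\Delta(g_te^{u_t/2};y_t)|+\sum_t|\Delta(g_t;e^{u_t})|.\tag{13}$$

**The first sum.** Lemma A.2 applies because $y_t$ is fixed. By (8),
$$\mathcal E_{\widetilde F}(ge^{u/2})\le\tfrac e2\mathcal V_{\widetilde F}(g;u)+2e\,\mathcal E_{\widetilde F}(g).$$
Also $\mathcal V_F(ge^{u/2};y)\le e\,\mathcal V_F(g;y)$. The variance calculation of Lemma B.2 has no error terms in the uncompressed model, so
$$\sum_t\mathcal V_F(g_t;y_t)\le2(1+\mathrm{KL}/B)\le2J.$$
Since $\theta\le\lambda=\epsilon'/66$, the first sum divided by $\epsilon'$ is at most $eX/66+CJ\le X/20+CJ$.

**The second sum.** Lemmas A.3 and B.1 bound it by
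$$C\kappa\Lambda(\sqrt{JX}+J)\le X/10+C'\kappa^2\Lambda^2J.$$

Since $1/20+1/10<1/(2e)$, inequality (13) gives $\mathcal L\le C''\kappa^2\Lambda^2\epsilon'J$. The regularized value of $\widetilde\pi$ is at least $-\mathcal L$, so $\mathrm{KL}\le B(1+\mathcal L)$. Choose
$$\epsilon'=\frac\epsilon{2C''\kappa^2\Lambda^2(B+\ln N+1)}.$$
Then $\mathcal L\le\epsilon(1+\mathcal L)/2$, so $\mathcal L\le\epsilon$. The number of shelves is $\widetilde O(B/\epsilon'^2)=\widetilde O(B^3/\epsilon^2)$. ∎

## Appendix D. Memory Lower Bounds

### D.1 Proof of Theorem 4.3(b)

We hide signs in the transition rows and recover them by the Hadamard reconstruction of Dwork and Yekhanin (2008). Let $b$ be the largest power of two at most $\min\{n/4,\,1/(120\epsilon^2)\}$, and put
$$\tau=\max\Big\{1,\Big\lfloor\min\Big\{\frac n{4b},\frac B{C\log^2(nA)}\Big\}\Big\rfloor\Big\}.$$

**The model.** A complete binary tree of deterministic choices leads from a hub to between $n/16$ and $n/8$ leaves. Each leaf has $A$ actions, which we call rows. Row $i$ hides signs $\chi_{iy}$ for $y\in[\tau b]$. It moves to the exit state $(y,\chi_{iy})$ for a uniform $y$. We fix one all-plus row and one all-minus row, so that every exit occurs.

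At an exit, *retry* returns to the hub and *accept* moves to a goal. At the goal, the agent can stay or return to the hub. There are at most $n$ states.

For each $(i,y)$, the trajectory makes two tours from the hub through this transition. The first retries. The second accepts, stays once at the goal and returns. This closed trajectory realizes the model, and its behavior policy is uniform over the available actions.

**The queries.** Split $[\tau b]$ into $\tau$ blocks of size $b$. Fix a row $i$, a block $Y$ and a sign vector $\sigma$ on $Y$. Let $a$ be the fraction of $y\in Y$ with $\chi_{iy}=\sigma_y$.

If $\tau=1$, a depth-two query under the behavior policy returns $a$. It starts at $i$ and rewards the exits $(y,\sigma_y)$.

If $\tau\ge2$, use the policy that keeps returning to row $i$, accepts exactly the exits $(y,\sigma_y)$ with $y\in Y$, and then stays at the goal. Choose the depth $\ell=O(\tau\log n)$ to allow exactly $\tau$ tries, and reward being at the goal at the last step. The shift is at most $\ell\ln A$. For large $C$, both $\ell$ and the shift are at most $B$.

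In both cases the value is $1-(1-a/\tau)^\tau$. Its derivative in $a\in[0,1]$ is at least $1/e$, so an $\epsilon$-accurate answer determines $a$ within $e\epsilon$.

**Reconstruction.** Let $\sigma$ range over the rows of a $b\times b$ Hadamard matrix. We obtain each normalized Hadamard coefficient of the block within $2e\epsilon$. By Parseval's identity, the squared reconstruction error is at most $4e^2\epsilon^2b^2\le b/4$. Taking signs recovers at least three quarters of the block.

Take medians over $O(\log nA)$ independent encodings. With probability at least $1/2$, all queries are answered accurately. Some fixed choice of coins then works for half of all sign tables. If a table has $T$ free signs, a Hamming ball of radius $T/4$ contains at most $2^{0.82T}$ tables. The encodings together therefore contain $\Omega(T)$ bits. Finally,
$$T=\Omega(nA\tau b)=\Omega\big(nA\min\{n,B/\epsilon^2\}/\log^2(nA)\big).\qquad∎$$

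### D.2 Proof of Theorem 4.6

We reduce from pointer chasing. Alice holds $f_1:[T]\to[T]$ and Bob holds $f_0:[T]\to[T]$. Put $z_0=1$ and $z_t=f_{t\bmod2}(z_{t-1})$. Mao, Yang and Zhang (2024) prove that any $(K-1)$-round protocol that finds the parity of $z_K$ with probability $2/3$ on uniform inputs uses $\Omega(T/K)$ bits.

We build a model with far fewer than $T$ states in which an optimal agent proves the value of $z_K$ to a randomized verifier. The idea of a small-space public-coin verifier comes from interactive proofs (see Goldwasser et al., 2015).

**Fingerprints.** Let $K=2p+1$ and $w=\lceil\log_2(nA)\rceil$. Choose a prime $k\in[1020Kw^2,2040Kw^2]$. Write $T=\rho\tau$ with $\tau$ even and $\rho,\tau<nA$. Identify a pointer with a pair $(u,y)\in[\rho]\times[\tau]$ so that its parity is that of $y$.

Let $h_x(u)$ be the polynomial whose coefficients are the binary digits of $u$, evaluated at $x\in\mathbb F_k$. Two different arguments have equal fingerprints for at most $w$ values of $x$.

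A *claim* is a state $(t,x,x',v,v')$ with $0\le t\le K$ and the other entries in $\mathbb F_k$. A pointer $(u,y)$ *matches* it if $h_x(u)=v$ and $h_{x'}(y)=v'$. The claim is *true* if $z_t$ matches it.

**The model.** Choices are implemented by deterministic trees with $A-1$ actions per state.

1. From the starting pair, the agent chooses an odd $y$. A uniform $x'$ is drawn. The agent then chooses a claim of the form $(K,x,x',v,h_{x'}(y))$.
2. At a claim $c$ of level $t\ge1$, the agent chooses $u\in[\rho]$. The last action of this choice is a *try*, which draws uniform $y\in[\tau]$ and $x\in\mathbb F_k$. If $f_{t\bmod2}(u,y)$ matches $c$, the next state is the exit $(c,y,x,h_x(u))$. Otherwise it is $c$.
3. At an exit $(c,y,x,v)$, the agent can return to $c$ or accept. Accepting draws a uniform $x'$ and moves to the claim $(t-1,x,x',v,h_{x'}(y))$.
4. The agent can stay at a claim of level zero.

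The task has depth $\ell=100K\tau w$. It pays one at the last step on true claims of level zero. These depend only on $z_0$, so the task is public.

**Odd $z_K$.** The agent starts at a true claim. At level $t$, with $z_{t-1}=(u^*,y^*)$, it keeps trying $u^*$ and accepts when $y^*$ is drawn. Each level takes $\tau$ tries on average. The expected total time is at most $7K\tau w$, so Markov's inequality gives value at least $0.9$.

**Even $z_K$.** The first claim is true with probability at most $w/k$. Consider a false claim of level $t$, with $z_{t-1}=(u^*,y^*)$. Call one of its exits *lucky* if $y=y^*$ and $v=h_x(u^*)$.

The image of $(u^*,y^*)$ does not match this claim. A lucky exit therefore requires $u\ne u^*$, the draw $y=y^*$, and a fingerprint collision. This has probability at most $w/(k\tau)$ per try. Accepting any other exit reaches a true claim with probability at most $w/k$.

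There are at most $\ell$ tries and $K$ acceptances. So the value is at most
$$(1+\ell/\tau+K)\,w/k\le102Kw^2/k\le0.1 .$$

**One closed trajectory.** Give every state above a remaining action, *reset*. It enters a deterministic chain of $\ell$ new states that ends at a hub. From the hub, a new binary tree leads to every state above. Resetting cannot earn reward within depth $\ell$, so the two value bounds are unchanged.

Every transition distribution above is uniform on a list of at most $\tau k$ outcomes. For each listed transition, make one tour from the hub to its source, take the transition, and reset. The added actions are deterministic, so their multiplicities do not affect the kernel.

Put the public tours and Alice's tries first, and Bob's tries last. Each party can generate its own part of this closed trajectory.

**Parameters.** The model has $O(Kk^4(\rho/A+\tau k^2))$ states, and $N$ is polynomial in $nA$. With sufficiently small constant factors, choose
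$$\rho=\Theta\Big(\frac{nA}{Kk^4}\Big),\qquad\tau=\Theta\Big(\min\Big\{\frac n{Kk^6},\frac B{Kw^2}\Big\}\Big).$$
The hypothesis of the theorem makes both at least two. There are at most $n$ states, and $\ell\ln N\le B\le L$. The KL budget is therefore inactive.

A $p$-pass algorithm with $M$ bits gives a protocol with $2p=K-1$ rounds and $O(pM)$ bits. Its estimate reveals the parity of $z_K$. Hence $M=\Omega(\rho\tau/K^2)$, which is the claimed bound. ∎

## Appendix E. Scope and Limitations

**Target.** The guarantees concern the tabular empirical model of the context. They do not bound its statistical error relative to an environment. They are approximate, whereas the Krylov context of Zhao et al. (2026) is exact.

**Queries.** Any fixed list of queries can be handled together, at a cost logarithmic in its length. Queries chosen after seeing the encoder's coins are not covered, apart from the policy in Theorem 4.5.

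**Implementation.** The eviction rule is a polynomial-time combinatorial procedure, and we do not realize it with attention layers. The logarithmic factors are not optimized, and we report no experiments.
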